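# Minimax Fixed-Design Linear Regression by Telescoping

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the main results of Bartlett, Koolen, Malek, Takimoto and Warmuth (2015) on online linear regression with covariates known in advance. One telescoping identity yields the value of the game, the minimax strategy and the maximin distribution. The worst-case regret bound then follows from the determinant and trace of one matrix, without optimizing over covariates or reducing to one dimension. This argument also strengthens the bound. For labels in $[-B,B]$ and arbitrary covariates in $\mathbb R^d$, the strategy has regret at most $B^2d\left(\frac12+\ln(1+T/d)\right)$, in place of $B^2d\left(1+2\ln(1+T/2)\right)$. The leading constant is optimal, which answers a question of Gaillard, Gerchinovitz, Huard and Stoltz (2019).

**Keywords:** linear regression, online learning, minimax regret

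## 1. Introduction

In online fixed-design regression, a learner who knows the covariates $x_1,\dots,x_T\in\mathbb R^d$ predicts their labels one at a time, as in Figure 1. Its excess loss over the least squares fit is the regret

$$\mathcal R_T:=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{w\in\mathbb R^d}\sum_{t=1}^T(w^\top x_t-y_t)^2 .$$

Given a set of permitted label sequences, the value of the game is

$$\min_{\hat y_1}\max_{y_1}\cdots\min_{\hat y_T}\max_{y_T}\ \mathcal R_T. \tag{1}$$

> Both players know $T$ and $x_1,\dots,x_T$. In each round $t=1,\dots,T$:
>
> - the learner announces $\hat y_t\in\mathbb R$;
> - the adversary answers with a label $y_t$;
> - the learner pays $(\hat y_t-y_t)^2$.
>
> **Figure 1:** The game

Bartlett et al. (2015) solved this game using the positive semidefinite matrices

$$P_T:=\Big(\sum_{t=1}^Tx_tx_t^\top\Big)^\dagger,\qquad P_{t-1}:=P_t+P_tx_tx_t^\top P_t\quad(t=T,\dots,1), \tag{2}$$

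where $\dagger$ is the Moore–Penrose inverse. Write

$$s_t:=\sum_{q=1}^ty_qx_q,\qquad m_t:=x_t^\top P_ts_{t-1},\qquad h_t:=x_t^\top P_tx_t\ge0,$$

with $s_0=0$. Their strategy is

$$\hat y_t=m_t. \tag{MM}$$

They show that (MM) is minimax for $|y_t|\le B$ under a condition on the covariates, with value $B^2\sum_th_t$ (their Theorem 2). They also give the bound $\sum_th_t\le d(1+2\ln(1+T/2))$ for all covariates (their Theorem 8).

**Outline and our contribution** We prove both theorems from the definitions. In Section 2, we write the regret of an arbitrary learner as a sum of one term per round. Optimal play for both sides can be read off each term. This replaces the original backward solution of a min–max problem for the value-to-go.

The largest saving is in Section 3. The original bound on $\sum_th_t$ sets up a recursive optimization over covariates, bounds it in one dimension by a strengthened induction, and passes to higher dimensions through a semidefinite relaxation. We use three facts instead. After normalizing so that $P_T=I$,

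$$\det P_0=\prod_{t=1}^T(1+h_t),\qquad \operatorname{tr}P_0\le d+T,\qquad \sum_{t=1}^Th_t^2\le d .$$

Each takes a few lines, and the inequality of arithmetic and geometric means then gives the improved bound. In Section 4, we recover minimax optimality under a weighted 2-norm constraint (their Theorem 10).

### 1.1. Related work

The closest work is Bartlett et al. (2015), which builds on the minimax analyses of Takimoto and Warmuth (2000) and Koolen et al. (2014). We reuse three of its observations and prove each one here. Our Lemma 2 is their formula for the regret of (MM) (their Lemma 9), rewritten for an arbitrary learner. The normalization in Section 3 corresponds to their Lemma 6, and equation (7) is their Lemma 11 at $t=0$. We do not need their Lemma 7, whose printed induction assumes a statement for multiples of the identity and applies it to a more general matrix. Malek and Bartlett (2018) later ran the recursion (2) forwards to obtain a horizon-independent strategy.

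Telescoping a quadratic form and a log-determinant is standard in the analysis of the Vovk–Azoury–Warmuth forecaster (Vovk, 2001; Azoury and Warmuth, 2001; Cesa-Bianchi and Lugosi, 2006, Chapter 11). Gaillard et al. (2019) applied that forecaster to normalized covariates and obtained regret $B^2d(1+\ln(1+T/d))$. Qian et al. (2024) recover this result through exponential weights. The bound transfers to (MM) when (MM) is minimax, but it does not control $\sum_th_t$ for general covariates. Gaillard et al. (2019, Section 3) ask whether the factor 2 in the general bound for (MM) comes from the strategy or from its analysis. Theorem 5 shows that it comes from the analysis.

Knowing the covariates in advance matters for such bounds. Without that knowledge, Chen et al. (2026) show that sublinear regret, uniform over covariates and comparators, is impossible for $d\ge2$.

### 1.2. The offline problem

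We begin with the usual least squares formula.

**Lemma 1** *For all covariates and labels,*

$$\min_{w\in\mathbb R^d}\sum_{t=1}^T(w^\top x_t-y_t)^2=\sum_{t=1}^Ty_t^2-s_T^\top P_Ts_T .$$

**Proof** Let $G=\sum_tx_tx_t^\top$. The vector $s_T$ lies in the range of $G$, so $GP_Ts_T=s_T$. Hence the loss of $w$ equals the right-hand side plus $(w-P_Ts_T)^\top G\,(w-P_Ts_T)$. This last term is nonnegative and vanishes at $w=P_Ts_T$. ■

## 2. Minimax analysis for bounded labels

We first split the regret into rounds. Let $\delta_t:=\hat y_t-m_t$ be the learner's deviation from (MM).

**Lemma 2** *For all covariates, predictions and labels, $\mathcal R_T=\sum_{t=1}^T\rho_t$, where*

$$\rho_t:=h_ty_t^2+\delta_t^2+2\delta_t(m_t-y_t). \tag{3}$$

*In particular, (MM) has regret exactly $\sum_th_ty_t^2$.*

**Proof** By (2), $s_{t-1}^\top P_{t-1}s_{t-1}=s_{t-1}^\top P_ts_{t-1}+m_t^2$. Expanding $s_t=s_{t-1}+y_tx_t$ therefore gives

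$$s_t^\top P_ts_t-s_{t-1}^\top P_{t-1}s_{t-1}=h_ty_t^2+2m_ty_t-m_t^2 . \tag{4}$$

The left-hand sides sum to $s_T^\top P_Ts_T$, so by Lemma 1,

$$\mathcal R_T=\sum_{t=1}^T\left(\hat y_t^2-2\hat y_ty_t+h_ty_t^2+2m_ty_t-m_t^2\right).$$

Substituting $\hat y_t=m_t+\delta_t$ turns each summand into $\rho_t$. ■

We state the minimax theorem with a separate label bound for each round.

**Theorem 3** (Bartlett et al., 2015) *Let $B_1,\dots,B_T>0$ satisfy*

$$\sum_{q=1}^{t-1}|x_t^\top P_tx_q|\,B_q\le B_t\qquad\text{for all }1\le t\le T. \tag{5}$$

*Then the game (1) with labels $|y_t|\le B_t$ has value $\sum_tB_t^2h_t$. After every history, (MM) gives the unique optimal prediction, and the distribution*

$$\Pr(y_t=\pm B_t)=\frac12\pm\frac{m_t}{2B_t} \tag{6}$$

*is maximin.*

**Proof** By (5) and the triangle inequality, $|m_t|\le B_t$ after every history. Each player can therefore control the term (3), whatever happened earlier.

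- The learner can choose $\delta_t=0$. Then $\rho_t\le B_t^2h_t$ for every permitted label.
- The adversary can choose $y_t=-B_t$ if $\delta_t>0$, and $y_t=B_t$ otherwise. Then $\delta_t(m_t-y_t)\ge0$, so $\rho_t\ge B_t^2h_t+\delta_t^2$.

Summing over the remaining rounds, the value of any position at the start of round $t$ is

$$\sum_{q<t}\rho_q+\sum_{q\ge t}B_q^2h_q .$$

Strategy (MM) attains it, and a deviation $\delta_t$ costs at least $\delta_t^2$ more. Taking $t=1$ gives the value of the game.

Now let the adversary draw $y_t$ from a distribution on $[-B_t,B_t]$ with mean $\mu$, chosen before seeing $\hat y_t$. By (3),

$$\min_{\delta_t}\mathbb E\rho_t=h_t\,\mathbb Ey_t^2-(m_t-\mu)^2\le B_t^2h_t .$$

Since $|m_t|\le B_t$, formula (6) defines a distribution. It has $\mu=m_t$ and $y_t^2=B_t^2$, so it attains equality, and it is the only one that does when $h_t>0$. Playing it in every remaining round thus guarantees the value in expectation against every learner. ■

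When all $B_t=B$, condition (5) reads $\sum_{q<t}|x_q^\top P_tx_t|\le1$, and we obtain Theorem 2 of Bartlett et al. (2015). Their value-to-go also follows. By (4), the value of the position after round $t$, less the loss already paid, is $s_t^\top P_ts_t-\sum_{q\le t}y_q^2+\sum_{q>t}B_q^2h_q$.

## 3. Regret bound for worst-case covariates

We now drop condition (5) and show that $\sum_th_t\le d\left(\frac12+\ln(1+T/d)\right)$ for every covariate sequence. We treat normalized covariates first, and then change coordinates.

### 3.1. Normalized covariates

**Lemma 4** *Suppose that every $x_t$ is nonzero and $\sum_tx_tx_t^\top=I_d$. Then*

$$\text{(a)}\ \ \det P_0=\prod_{t=1}^T(1+h_t),\qquad\text{(b)}\ \ \operatorname{tr}P_0\le d+T,\qquad\text{(c)}\ \ \sum_{t=1}^Th_t^2\le d .$$

**Proof** By (2), $P_0\succeq P_1\succeq\dots\succeq P_T=I$, so $h_t\ge\|x_t\|^2>0$. The rank-one update formulas for the determinant and the inverse (Sherman–Morrison), applied to (2), give

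$$\det P_{t-1}=(1+h_t)\det P_t,\qquad P_{t-1}^{-1}=P_t^{-1}-\frac{x_tx_t^\top}{1+h_t}.$$

The first telescopes to (a). Since $P_T^{-1}=\sum_tx_tx_t^\top$, the second telescopes to

$$P_0^{-1}=\sum_{t=1}^Ta_tx_tx_t^\top,\qquad\text{where }a_t:=\frac{h_t}{1+h_t}. \tag{7}$$

For (b), multiply (7) by $P_0^2$ and take traces to get $\sum_ta_t\|P_0x_t\|^2=\operatorname{tr}P_0$. The normalization gives $\sum_tx_t^\top P_0x_t=\operatorname{tr}P_0$ as well. Thus

$$0\le\sum_ta_t\Big\|P_0x_t-\frac{x_t}{a_t}\Big\|^2=-\operatorname{tr}P_0+\sum_t\|x_t\|^2\Big(1+\frac1{h_t}\Big)\le-\operatorname{tr}P_0+d+T,$$

where the last step uses $\sum_t\|x_t\|^2=d$ and $\|x_t\|^2\le h_t$.

For (c), note that $x_t^\top P_0x_t\ge x_t^\top P_{t-1}x_t=h_t(1+h_t)$. Multiplying (7) by $P_0$ and taking traces gives

$$d=\sum_ta_t\,x_t^\top P_0x_t\ge\sum_th_t^2 .$$

■

The sum of squares in (b) is the classical Gauss–Markov comparison between weighted and ordinary least squares, here with weights $a_t$.

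### 3.2. General covariates

**Theorem 5** *For all $x_1,\dots,x_T\in\mathbb R^d$,*

$$\sum_{t=1}^Tx_t^\top P_tx_t\le d\left(\frac12+\ln\Big(1+\frac Td\Big)\right). \tag{8}$$

*Consequently, on labels in $[-B,B]$, the regret of (MM) is at most $B^2$ times the right-hand side.*

**Proof** First assume the hypotheses of Lemma 4. We use $h\le\ln(1+h)+h^2/2$ for $h\ge0$, and then the inequality of arithmetic and geometric means for the eigenvalues of $P_0$:

$$\sum_th_t\le\ln\det P_0+\frac12\sum_th_t^2\le d\ln\frac{\operatorname{tr}P_0}{d}+\frac d2\le d\ln\Big(1+\frac Td\Big)+\frac d2 .$$

In general, let $G=\sum_tx_tx_t^\top$ have rank $r$. If $r=0$, every $h_t$ vanishes. Otherwise the spectral theorem gives $W\in\mathbb R^{d\times r}$ with $WW^\top=G^\dagger$ and $W^\top GW=I_r$. The covariates $x_t'=W^\top x_t$ satisfy $\sum_tx_t'x_t'^\top=I_r$. By (2), their matrices $P_t'$ satisfy $P_t=WP_t'W^\top$ for every $t$, so each $h_t$ is unchanged.

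A round with $x_t'=0$ has $h_t=0$ and $P_{t-1}'=P_t'$, so it can be deleted. The first case now applies, in dimension $r\le d$ and with at most $T$ rounds. This proves (8), whose right-hand side increases in both $d$ and $T$. The regret bound follows from Lemma 2. ■

Since $1+T/d\le(1+T/2)^2$, inequality (8) implies Theorem 8 of Bartlett et al. (2015) for every $d$ and $T$.

The coefficient of $d\ln T$ cannot be reduced. Gaillard et al. (2019, Section 2.2) prove that for $T\ge8$, every fixed-design strategy has worst-case regret at least $B^2d(\ln T-3-\ln d-\ln\ln T)$ over covariates in $[0,1]^d$ and labels in $[-B,B]$.

## 4. Minimax analysis for labels of bounded weighted 2-norm

Lemma 2 also solves the game in which the adversary has a total budget $R\ge0$. No compatibility condition is needed here. Let

$$\mathcal Y_R:=\Big\{(y_1,\dots,y_T)\in\mathbb R^T:\ \sum_{t=1}^Th_ty_t^2=R\Big\}.$$

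**Theorem 6** (Bartlett et al., 2015) *Whenever $\mathcal Y_R$ is nonempty, the game on $\mathcal Y_R$ has value $R$ and (MM) is minimax. The same then holds for the constraint $\sum_th_ty_t^2\le R$.*

**Proof** By Lemma 2, (MM) has regret at most $R$ under either constraint. It remains to force regret $R$ with labels in $\mathcal Y_R$. If $R=0$, the zero labels do so.

If $R>0$, some covariate is nonzero, since $\mathcal Y_R$ is nonempty. Let $x_\tau$ be the last one. Then $P_\tau=P_T$ and $x_\tau$ lies in the range of $P_T$, so $h_\tau>0$. The adversary plays $y_t=0$ for $t\ne\tau$, and $y_\tau=\pm\sqrt{R/h_\tau}$ with the sign chosen so that $\hat y_\tau y_\tau\le0$. Every $m_t$ vanishes, because $s_{t-1}=0$ for $t\le\tau$ and $x_t=0$ for $t>\tau$. Lemma 2 gives

$$\mathcal R_T=R+\sum_t\hat y_t^2-2\hat y_\tau y_\tau\ge R .$$

■

## 5. Conclusion and open problems

Three quantities telescope along the recursion (2). The quadratic form $s_t^\top P_ts_t$ gives the solution of the game. The log-determinant and the inverse of $P_t$ give the regret bound, with the optimal leading constant.

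Bartlett et al. (2015) asked whether the hardest covariates split into orthogonal one-dimensional problems, and noted that this would replace $\log T$ by $\log(T/d)$ in their bound. Theorem 5 gives that improvement directly, but it does not identify the hardest covariates. We also leave open the lower-order gap, of size about $B^2d\ln\ln T$, between our bound and the lower bound quoted in Section 3.

## References

Katy S. Azoury and Manfred K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43(3):211–246, 2001.

Peter L. Bartlett, Wouter M. Koolen, Alan Malek, Eiji Takimoto, and Manfred K. Warmuth. Minimax fixed-design linear regression. In *Conference on Learning Theory*, PMLR 40:226–239, 2015.

Nicolò Cesa-Bianchi and Gábor Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Fan Chen, Jian Qian, Alexander Rakhlin, and Nikita Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

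Pierre Gaillard, Sébastien Gerchinovitz, Malo Huard, and Gilles Stoltz. Uniform regret bounds over $\mathbb R^d$ for the sequential linear regression problem with the square loss. In *Algorithmic Learning Theory*, 2019. arXiv:1805.11386.

Wouter M. Koolen, Alan Malek, and Peter L. Bartlett. Efficient minimax strategies for square loss games. In *Advances in Neural Information Processing Systems*, pages 3230–3238, 2014.

Alan Malek and Peter L. Bartlett. Horizon-independent minimax linear regression. In *Advances in Neural Information Processing Systems*, pages 5259–5268, 2018.

Jian Qian, Alexander Rakhlin, and Nikita Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

Eiji Takimoto and Manfred K. Warmuth. The minimax strategy for Gaussian density estimation. In *Conference on Computational Learning Theory*, pages 100–106, 2000.

Volodya Vovk. Competitive on-line statistics. *International Statistical Review*, 69(2):213–248, 2001.
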